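# THE PRICE OF SLOW MIXING IN UNIFORM DENSITY ESTIMATION FOR CONTINUOUS TIME PROCESSES

Claude

*Autonomous unpublished manuscript*

Consider a stationary $\mathbb R^d$-valued process, observed over $[0,T]$, which satisfies the Castellana–Leadbetter condition and has a marginal density with bounded continuous second derivatives. We determine how much mixing is needed to estimate this density uniformly at a parametric rate. Suppose that the strong mixing coefficients are bounded by a multiple of a function $a(v)$ which decreases regularly to zero, more slowly than every power. The minimax rate in probability for the uniform error over a cube is then

$$\Big(\frac{\ln T}{T}\Big)^{1/2}\,2^{(d/8+o(1))\,\ln T/\ln(1/a(T))}.$$

The second factor disappears under polynomial strong mixing with any positive exponent, and under absolute regularity at any speed. With no mixing the minimax rate is $T^{-2/(4+d)}$.

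The upper bound rests on a covariance inequality in Hilbert space and on uniform convexity. The lower bound holds for all estimators and comes from a $\rho$-mixing process built on random intervals.

**1. Introduction.** Let $(X_t,\ t\in\mathbb R)$ be a strictly stationary $\mathbb R^d$-valued process whose marginal density $f$ has bounded continuous second derivatives. We want to estimate $f$ from $(X_t,\ 0\le t\le T)$.

Castellana and Leadbetter [5] found a condition on the bivariate densities under which kernel estimators have variance $O(1/T)$. We assume this condition throughout. For $d=1$, Bosq [3] added a tail condition and geometric strong mixing, and proved that the kernel estimator $f_T$ satisfies

$$\sup_x|f_T(x)-f(x)|=o\Big(\ln_kT\,\Big(\frac{\ln T}{T}\Big)^{1/2}\Big)\quad\text{a.s.}\tag{1.1}$$

for every iterated logarithm $\ln_k$. Since the variance bound needs no mixing, the only role of mixing in (1.1) is to make the bound uniform and almost sure. We ask how far this assumption can be relaxed when any estimator is allowed.

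The answer is in the following table. It concerns the uniform error over a cube, in probability, on the classes of Section 2 with a large enough constant $L$. The function $a$ satisfies a mild regularity condition, and $D(T)=\ln T/\ln(1/a(T))$.

| Mixing assumption | Uniform rate |
|---|---|
| none | $T^{-2/(4+d)}$, minimax |
| $\alpha(v)\le La(v)$, $a$ slower than every power | $(\ln T/T)^{1/2}\,2^{(d/8+o(1))D(T)}$, minimax |
| $\alpha(v)\le Lv^{-\gamma}$, any $\gamma>0$ | $(\ln T/T)^{1/2}$, minimax |
| $\beta(v)\le La(v)$, any $a$ tending to $0$ | $(\ln T/T)^{1/2}$, attained |

The second line, with its constant $d/8$, is our main result. Together with the fourth, it shows that strong mixing and absolute regularity at the same speed lead to different minimax rates. In the third line the upper bound also holds almost surely over $\mathbb R^d$. Thus, after a change of estimator, (1.1) holds in every dimension, without $\ln_kT$, without a tail condition and for an arbitrarily small mixing exponent. Among regular mixing rates, only the polynomial ones guarantee the rate $(\ln T/T)^{1/2}$.

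The parametric uniform rates that we know of use much stronger assumptions on dependence. Van der Vaart and van Zanten [17] treat scalar diffusions. Dexheimer, Strauch and Trottner [8] obtain $(\ln T/T)^{1/2}$ for a class of scalar, exponentially $\beta$-mixing Markov processes. For general strongly mixing sequences, Dedecker, Kroll, Merlevède and Wendler [6] prove maximal inequalities which depend on the logarithm of the number of functions, but they need a geometric mixing rate. Under polynomial rates, bounds such as those of [1] involve a power of that number.

Our estimator is a median of kernel estimators. The median of means goes back to [15] and was applied to kernel estimators in [10]. Lerasle and Oliveira [12] extended it to $\beta$-mixing data by coupling. Lovas and Tukora [13] study it under strong mixing. Their uniform bound requires each block estimator to be uniformly accurate with probability above $1/2$, whereas we need accuracy only at one place at a time. To our knowledge, no minimax lower bound showing the effect of a slow strong mixing rate was available for this problem.

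Section 2 gives the assumptions and the estimator. Section 3 states the two lemmas behind the constant $d/8$. Upper and lower bounds appear in Sections 4 and 5, and all proofs are in Section 6.

**2. Notation and assumptions.** All processes are measurable and strictly stationary, and $\sigma$-fields are completed. We suppose that $(X_0,X_u)$ has a density for each $u>0$ and put

$$g_u(x,y)=f_{(X_0,X_u)}(x,y)-f(x)f(y).$$

For two $\sigma$-fields $\mathscr A$ and $\mathscr B$, let

$$\alpha(\mathscr A,\mathscr B)=\sup|P(A\cap B)-P(A)P(B)|,\qquad \rho(\mathscr A,\mathscr B)=\sup|\mathrm{Corr}(F,G)|,$$

$$\beta(\mathscr A,\mathscr B)=\tfrac12\sup\sum_{i,j}|P(A_i\cap B_j)-P(A_i)P(B_j)|.$$

The suprema are over events, square integrable variables and finite partitions, measurable with respect to $\mathscr A$ and $\mathscr B$ respectively. We write $\alpha(v)$, $\rho(v)$, $\beta(v)$ when $\mathscr A=\sigma(X_t,\ t\le0)$ and $\mathscr B=\sigma(X_t,\ t\ge v)$. Recall that $\alpha\le\min(\beta,\rho)$.

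The assumptions are as follows.

A. The density $f$ is twice continuously differentiable, and $f$ and its second partial derivatives are bounded by $L$.

B. Each $g_u$ is continuous at the points of the diagonal, and $\int_0^\infty\|g_u\|_\infty\,du\le L$.

C. The function $a:(0,\infty)\to(0,1]$ is nonincreasing and tends to $0$, and

$$D(v)=\frac{\ln v}{\theta_a(v)},\qquad\text{where }\theta_a(v)=\ln\frac1{a(v)},$$

is ultimately nondecreasing.

Let $\mathscr P(L)$ be the class of processes satisfying A and B. The subclass on which $\alpha(v)\le La(v)$ for all $v>0$ is denoted by $\mathscr P_\alpha(a,L)$. The classes $\mathscr P_\beta(a,L)$ and $\mathscr P_\rho(a,L)$ are defined in the same way, and both are contained in $\mathscr P_\alpha(a,L)$. We set $\Delta=[0,1]^d$, $\|g\|_\Delta=\sup_\Delta|g|$ and

$$r_T(c)=\Big(\frac{\ln T}{T}\Big)^{1/2}2^{cD(T)}.\tag{2.1}$$

Let $K=K_0^{\otimes d}$, where $K_0$ is a symmetric, continuously differentiable density with compact support, and let $K_h=h^{-d}K(\cdot/h)$. The kernel estimator based on a time interval $I$ is

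$$f_I(x)=\frac1{|I|}\int_IK_h(x-X_t)\,dt.$$

Given a power of two $q$, take $h=T^{-1/4}$, $b=T/(2q)$ and $I_i=[(2i-2)b,(2i-1)b]$. Our estimator is

$$f_{T,q}(x)=\text{lower median of }f_{I_1}(x),\dots,f_{I_q}(x).\tag{2.2}$$

*Comments on assumptions.* Assumption B is the Castellana–Leadbetter condition, in the form used for (1.1) in [3].

Under C we call $a$ *polynomial* if $D$ is bounded, which means that $a(v)=O(v^{-\gamma})$ for some $\gamma>0$. Otherwise $D(v)\to\infty$ and we call $a$ *subpolynomial*. Examples, for large $v$, are $\exp(-(\ln v)^s)$ with $0<s<1$, $1/\ln v$ and $1/\ln\ln v$. In all cases $D(v)=o(\ln v)$. For large $v\le w$, assumption C gives

$$\theta_a(v)\le\theta_a(w)\le\theta_a(v)\,\frac{\ln w}{\ln v}.\tag{2.3}$$

In particular $e^{-v/4}/a(v)$ is bounded on $(0,\infty)$.

**3. Preliminary results.** The cube $\Delta$ contains about $T^{d/4}$ cells of side $h$. A deviation inequality such as Lemma 3.2 of [3] has a remainder proportional to a mixing coefficient. Summing it over the cells is therefore useless unless $\alpha(T)=o(T^{-d/4})$. The first lemma replaces this union bound.

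LEMMA 3.1. *For every $\eta>0$ there are constants $C,c>0$ with the following property. Let $q$ be a power of two, $N\ge1$ and $\theta\ge1$. Let $\Gamma_1,\dots,\Gamma_q$ be random subsets of a countable set $J$ such that, for all $i$ and $j$,*

$$|\Gamma_i|\le N,\qquad P(j\in\Gamma_i)\le2^{-12},\qquad\alpha\big(\sigma(\Gamma_1,\dots,\Gamma_i),\sigma(\Gamma_{i+1},\dots,\Gamma_q)\big)\le e^{-\theta}.$$

*If $q\ge C\theta\,2^{(1+\eta)(\ln N)/\theta}$, then*

$$P(\text{some }j\text{ belongs to at least }q/2\text{ of the }\Gamma_i)\le Ce^{-c\theta}.\tag{3.1}$$

The second lemma concerns a random signal whose mean may be shifted by accident for a long time, although its past and future are almost uncorrelated.

Let $0<\varepsilon<1$, let $\omega\in\{0,1\}$ and let $\nu$ be a finite measure on $(0,R]$. Put

$$M(s)=\nu((s,\infty)),\qquad\pi(t)=\int_t^\infty M(s)\,ds.$$

Take a Poisson process of intervals $(y,y+z)$ with intensity $dy\,\nu(dz)$. The mean number of intervals containing $[0,t]$ is $\pi(t)$. Let $\xi(t)=1$ if $\omega=1$ or if $t$ lies in one of the intervals, and let $\xi(t)=0$ otherwise.

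Next take an independent Poisson clock of rate $1$. Given the intervals and the clock, attach independent marks $\pm1$ to the rings, the mark at time $t$ having mean $\varepsilon\xi(t)$. The *signal* $V(t)$ is the mark of the last ring in $(-\infty,t]$. It is stationary, and

$$EV(t)=\varepsilon\ \text{ if }\omega=1,\qquad EV(t)=\varepsilon(1-e^{-\pi(0)})\ \text{ if }\omega=0.\tag{3.2}$$

We write $\rho_V$ for its $\rho$-mixing coefficient.

LEMMA 3.2. (i) *For $u>0$, $|\mathrm{Cov}(V(0),V(u))|\le e^{-u/2}+\varepsilon^2\pi(u/2)$.*

(ii) *If $\omega=1$, or $\nu=0$, or $v\ge2R$, then $\rho_V(v)\le e^{-v/4}$.*

(iii) *Let $\kappa\ge3$, $0<\tau<R$ and $\varepsilon^2=\kappa/\tau$, and suppose that*

$$M(s)=\frac{e^{-3\kappa}}{\tau}\min\Big(1,\Big(\frac\tau s\Big)^{\kappa+1}\Big),\qquad0<s<R.\tag{3.3}$$

*Then $\pi(0)\le1$, $\varepsilon^2\int_0^\infty\pi\le1$ and*

$$\rho_V(v)\le4\kappa2^{-\kappa}+e^{-v/4},\qquad v>0.\tag{3.4}$$

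The same base $2$ occurs in both lemmas. This is why the upper and lower bounds meet.

**4. Density estimation.** We begin with a bound for fixed $T$.

PROPOSITION 4.1. *Assume* A *and* B, *and let $\eta>0$. There are $C,c>0$, depending only on $\eta,d,K,L$, such that if $T\ge2$, $\theta\ge1$ and*

$$\alpha\Big(\frac T{2q}\Big)\le e^{-\theta},\qquad q\ge C\theta\,2^{(1+\eta)d(\ln T)/(4\theta)},\tag{4.1}$$

*then*

$$P\big(\|f_{T,q}-f\|_\Delta>C(q/T)^{1/2}\big)\le Ce^{-c\theta}.$$

*The same bound holds for the supremum over $\mathbb R^d$ if $d$ is replaced by $d+2$ in* (4.1).

The upper half of the main result follows.

PROPOSITION 4.2. *Let $a$ satisfy* C *and be subpolynomial, and let $c>d/8$. If $q$ is the least power of two above $2^{(c+d/8)D(T)}\ln T$, then for every $L$*

$$\sup_{\mathscr P_\alpha(a,L)}P\big(\|f_{T,q}-f\|_\Delta>r_T(c)\big)\to0.$$

For almost sure convergence we update the estimator at dyadic times only. Let $T'$ be the largest power of two not exceeding $T$, let $q$ be the least power of two above $q_0\ln T'$, and put $f_T^*=f_{T',q}$.

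PROPOSITION 4.3. *Assume* A *and* B.

(i) *If $\alpha(v)=O(v^{-\gamma})$ for some $\gamma>0$, and $q_0$ exceeds a constant depending on $\gamma,d,K,L$, then*

$$\sup_{x\in\mathbb R^d}|f_T^*(x)-f(x)|=O\Big(\Big(\frac{\ln T}T\Big)^{1/2}\Big)\quad a.s.\tag{4.2}$$

*This rate also holds in probability, uniformly over $\mathscr P_\alpha(a,L)$, when $a(v)=O(v^{-\gamma})$.*

(ii) *If only $\alpha(v)\to0$, and $q$ is the least power of two above $T^{2\delta}$ with $0<\delta<1/2$, then $\sup_{\mathbb R^d}|f_{T,q}-f|=O_P(T^{-1/2+\delta})$.*

The last proposition of this section follows from standard arguments and is given for comparison.

PROPOSITION 4.4. *Assume* A *and* B. *There is $C=C(d,K,L)$ such that the following hold for $T\ge2$.*

(i) *If $q$ is the least power of two above $d\ln T$, then*

$$P\big(\|f_{T,q}-f\|_\Delta>C(\ln T/T)^{1/2}\big)\le4\beta\big(T/(2q)\big)+2^d/T.$$

(ii) *With $h=T^{-1/(4+d)}$, we have $E\|f_{[0,T]}-f\|_\Delta^2\le CT^{-4/(4+d)}$.*

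**5. Lower bounds.** Here $\tilde f_T$ denotes an arbitrary estimator based on $(X_t,\ 0\le t\le T)$. Statements such as (1.1) concern one fixed process, so we look for lower bounds of the same kind.

We say that a rate $(r_T)$ is *out of reach* on a class $\mathscr C$ if every sequence of times tending to infinity has a subsequence $(T_k)$ with the following property. Whatever the estimators, there is a process in $\mathscr C$ for which, almost surely,

$$\|\tilde f_{T_k}-f\|_\Delta>r_{T_k}\quad\text{for all large }k.$$

This implies the minimax bound

$$\lim_{T\to\infty}\ \inf_{\tilde f_T}\ \sup_{\mathscr C}P\big(\|\tilde f_T-f\|_\Delta>r_T\big)=1.\tag{5.1}$$

Indeed, if (5.1) failed, some estimators would keep the supremum away from $1$ along a sequence of times, contradicting the definition.

PROPOSITION 5.1. *Let $a$ satisfy* C *and be subpolynomial. There is $L_0=L_0(a,d)$ such that, for every $c<d/8$, the rate $r_T(c)$ is out of reach on $\mathscr P_\rho(a,L_0)$, and hence on $\mathscr P_\alpha(a,L_0)$.*

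The processes in the proof also satisfy the tail condition of [3]: $f$ is the standard Gaussian density outside $\Delta$, and $\sup_{0\le t\le1}\|X_t\|$ has moments of all orders. For $d=1$ they satisfy all the hypotheses of (1.1) other than the speed of mixing.

Informally, the constant arises as follows. Doubling the duration of an accidental shift in one cell need only multiply its probability by about $a(T)$. Among $T^{d/4}$ cells, some accident therefore survives $(d/4)D(T)$ doublings. Each doubling multiplies the unavoidable error by $\sqrt2$.

For example, if $a(v)=1/\ln v$ for large $v$, Propositions 4.2 and 5.1 give the minimax rate

$$T^{-1/2+(d\ln2+o(1))/(8\ln\ln T)}$$

on $\mathscr P_\alpha(a,L)$ and on $\mathscr P_\rho(a,L)$, for $L\ge L_0$. The loss relative to $T^{-1/2}$ exceeds every power of $\ln T$. On $\mathscr P_\beta(a,L)$ it is at most of order $(\ln T)^{1/2}$.

The same construction settles the two extreme cases.

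PROPOSITION 5.2. *There is $L_1=L_1(d)$ such that, for every positive function $\delta_T\to0$, the rate $\delta_TT^{-2/(4+d)}$ is out of reach on the class of ergodic processes in $\mathscr P(L_1)$.*

By Proposition 4.3(ii), the mere convergence $\alpha(v)\to0$ thus raises the attainable exponent from $2/(4+d)$ to any number below $1/2$.

PROPOSITION 5.3. *If $a$ satisfies* C, *there are $L_0=L_0(a,d)$ and $c=c(d)>0$ such that* (5.1) *holds with $\mathscr C=\mathscr P_\rho(a,L_0)$ and $r_T=c(\ln T/T)^{1/2}$.*

Finally, Propositions 4.3(i) and 5.1 give the exact range of (4.2).

COROLLARY 5.4. *Let $a$ satisfy* C *and let $L\ge L_0(a,d)$. There is an estimator satisfying* (4.2) *for every process in $\mathscr P_\alpha(a,L)$ if and only if $a$ is polynomial.*

We do not determine the remaining factor $2^{o(D(T))}$ in the subpolynomial case. Note also that the choice of $q$ in Proposition 4.2 uses $a$.

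**6. Proofs.** We use four known facts.

(F1) (Dehling and Philipp [7], Lemma 2.2, a consequence of Grothendieck's inequality.) If $U$ and $U'$ take values in the unit ball of a separable Hilbert space, then $|E\langle U,U'\rangle-\langle EU,EU'\rangle|\le10\,\alpha(\sigma(U),\sigma(U'))$.

(F2) (Berbee [2].) Let $Y_1,\dots,Y_q$ take finitely many values, with $\beta(\sigma(Y_1,\dots,Y_{i-1}),\sigma(Y_i))\le\beta_0$ for all $i$. On an enlarged space there are independent variables $Y_i^*$, distributed as the $Y_i$, with $P(Y_i\ne Y_i^*)\le\beta_0$.

(F3) (Csáki and Fischer; see [4], Chapter 6.) If the $\sigma$-fields $\mathscr A_n\vee\mathscr B_n$, $n\ge1$, are independent, then $\rho(\bigvee_n\mathscr A_n,\bigvee_n\mathscr B_n)=\sup_n\rho(\mathscr A_n,\mathscr B_n)$.

(F4) ([16], Lemma 2.6.) A test between two equally likely laws with Kullback divergence $\mathcal K$ errs with probability at least $e^{-\mathcal K}/4$.

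PROOF OF LEMMA 3.1. We use repeated halving, as in the theory of $\rho$-mixing sequences [11]. We pass from $\ell^{2r}$ to $\ell^2$ by the Mazur map, as Matoušek [14] does for expanders.

Fix $\delta\in(0,1/2)$ with $(1+5\delta)(1-\delta)^{-2}\le1+\eta$. We may suppose that $\theta$ exceeds a constant depending on $\delta$, since otherwise (3.1) is trivial for large $C$.

(i) *Grouping.* Let $k$ be the power of two in $[\theta,2\theta)$, and write $q/k=n=2^m$. Split the $\Gamma_i$ into $n$ groups of $k$ consecutive sets. Let $A_l$ be the set of those $j$ which belong to at least $k/4$ sets of the $l$th group. Then $|A_l|\le4N$.

Fix $j$ and consider the $k$ indicators $\mathbb 1_{j\in\Gamma_i}$ of one group. An event concerning the first $i$ of them is a disjoint union of two rectangles, one for each value of the $i$th. By induction, their joint law and the product of their laws differ by at most $2ke^{-\theta}$ on every event. Hence

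$$P(j\in A_l)\le2^k(2^{-12})^{k/4}+2ke^{-\theta}\le5\theta e^{-\theta}.\tag{6.1}$$

If $j$ belongs to at least half of the $\Gamma_i$ and to a fraction $s$ of the $A_l$, then $1/2\le s+(1-s)/4$. Thus $s\ge1/3$.

(ii) *A convexity inequality.* Put

$$w=(1-\delta)\theta,\qquad r=w/\delta+\delta\ln(4N),\qquad\Lambda=\exp(-(1-\delta)w/r).$$

Let $\|\cdot\|$ be the norm of $\ell^{2r}(J)$. For a finitely supported $x\ge0$, put $U(x)=(x/\|x\|)^r$, with the convention $0/0=0$. This vector lies in the unit ball of $\ell^2(J)$. We claim that

$$\langle U(x),U(y)\rangle\le e^{-w}\quad\Longrightarrow\quad\Big\|\frac{x+y}2\Big\|^2\le\Lambda\,\frac{\|x\|^2+\|y\|^2}2.\tag{6.2}$$

Set $\bar x_j=(x_j/\|x\|)^2$, $\bar y_j=(y_j/\|y\|)^2$ and $\zeta=e^{-2w/r}$. The Cauchy–Schwarz inequality gives

$$(x_j+y_j)^2\le(\|x\|^2+\|y\|^2)(\bar x_j+\bar y_j).$$

By distinguishing whether or not the smaller of $\bar x_j,\bar y_j$ is at most $\zeta$ times the larger, we get

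$$\bar x_j+\bar y_j\le(1+\zeta)\max\big(\bar x_j,\ \bar y_j,\ (\bar x_j\bar y_j/\zeta)^{1/2}\big).$$

Now $\sum\bar x_j^r\le1$, $\sum\bar y_j^r\le1$ and $\sum(\bar x_j\bar y_j/\zeta)^{r/2}=e^w\langle U(x),U(y)\rangle\le1$. Therefore $\sum(\bar x_j+\bar y_j)^r\le3(1+\zeta)^r$. This gives (6.2) with the factor

$$3^{1/r}\,\frac{1+\zeta}2=3^{1/r}e^{-w/r}\cosh\frac wr\le\exp\Big(\frac{\ln3-w+w^2/(2r)}r\Big).$$

That factor is at most $\Lambda$, because $w/r\le\delta$ and $\ln3\le\delta w/2$ for large $\theta$.

(iii) *Halving.* For a dyadic block $I\subset\{1,\dots,n\}$, define

$$x_I(j)=\Big(\frac1{|I|}\sum_{l\in I}\mathbb 1_{j\in A_l}-\frac16\Big)_+.$$

By (6.1) and Markov's inequality, $P(x_I(j)>0)\le30\theta e^{-\theta}$. Consequently

$$\sum_j\big(EU(x_I)_j\big)^2\le\sum_jP(x_I(j)>0)\,E\,U(x_I)_j^2\le30\theta e^{-\theta}.$$

If $I'$ and $I''$ are the two halves of $I$, (F1) now gives $E\langle U(x_{I'}),U(x_{I''})\rangle\le40\theta e^{-\theta}$. Call $I$ *bad* if this inner product exceeds $e^{-w}$. The inner product is nonnegative, so

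$$P(I\text{ is bad})\le40\theta e^{-\delta\theta}.\tag{6.3}$$

By convexity, $0\le x_I\le(x_{I'}+x_{I''})/2$. Hence $\|x_I\|^2$ is always at most the average of $\|x_{I'}\|^2$ and $\|x_{I''}\|^2$. If $I$ is not bad, (6.2) improves this by the factor $\Lambda$. For singletons, $\|x_{\{l\}}\|^2\le(4N)^{1/r}\le e^{1/\delta}$.

Let $b_l\in\{0,\dots,m\}$ be the number of bad blocks containing $l$. The convexity of $t\mapsto\Lambda^{m-t}$ gives $\Lambda^{m-b_l}\le\Lambda^m+b_l/m$. Iterating over the $m$ levels, we obtain

$$\|x_{\{1,\dots,n\}}\|^2\le\frac{(4N)^{1/r}}n\sum_l\Lambda^{m-b_l}\le(4N)^{1/r}\Lambda^m+\frac{e^{1/\delta}}{nm}\sum_lb_l.\tag{6.4}$$

The first term on the right is at most $e^{-5}<1/72$ as soon as

$$m(1-\delta)^2\theta\ge\ln(4N)+5r=(1+5\delta)\ln(4N)+5w/\delta.$$

This holds for large $C$, since $m\ge\log_2(C/2)+(1+\eta)(\ln N)/\theta$.

On the event in (3.1), step (i) shows that the left side of (6.4) is at least $1/36$. The last term of (6.4) is then at least $1/72$. By (6.3) and Markov's inequality, this has probability at most $2880\,e^{1/\delta}\theta e^{-\delta\theta}$, which proves (3.1). □

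PROOF OF LEMMA 3.2. (i) Given the clock, $V(0)$ and $V(u)$ both have the constant mean (3.2). It therefore suffices to average their conditional covariance. With probability $e^{-u/2}$ there is no ring in $(u/2,u]$, and we bound that covariance by $1$. Otherwise the two marks are attached to times at distance $t>u/2$. Their covariance is then $0$ if $\omega=1$. If $\omega=0$ it equals

$$\varepsilon^2e^{-2\pi(0)}(e^{\pi(t)}-1),$$

which lies between $0$ and $\varepsilon^2\pi(u/2)$.

(ii) Let $\rho^*(w)$ be the maximal correlation between the marked rings in $(-\infty,0]$ and those in $(w,\infty)$. Let $F$ and $G$ be centred functions, with variance one, of $(V(t),\ t\le0)$ and $(V(t),\ t\ge v)$.

Let $\Omega_0$ be the event that there is no ring in $(v/2,v]$. It is independent of $F$, and $G\mathbb 1_{\Omega_0^c}$ is a function of the marked rings in $(v/2,\infty)$. Hence

$$|EFG|\le\rho^*(v/2)+(EF^2\mathbb 1_{\Omega_0})^{1/2}=\rho^*(v/2)+e^{-v/4}.\tag{6.5}$$

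In the cases listed, either $\xi$ is deterministic or no interval meets both half-lines. Thus $\rho^*(v/2)=0$.

(iii) Put $p=e^{-3\kappa}$. Integration of (3.3) gives $\pi(0)\le2p$ and $\int\pi=\int sM(s)\,ds\le p\tau$, which proves the first two assertions. By (ii) and (6.5), it remains to show that $\rho^*(0)\le4\kappa2^{-\kappa}$ when $\omega=0$.

Write the intervals containing $0$ as $(-s_i,t_i)$. The pairs $(s_i,t_i)$ form a Poisson process whose intensity $\mu$ is the image of $\mathbb 1_{0<s<z}\,ds\,\nu(dz)$ under $t=z-s$. This measure is symmetric, with marginals $M(s)\,ds$. Under $\mu$, the conditional probability that $t>x$ given $s$ is $M(s+x)/M(s)$.

Let $S=\max s_i$ and $S'=\max t_i$, both being $0$ if no interval contains $0$. Given the pairs $(s_i,t_i)$, the marked rings on the two sides of $0$ are independent. Their laws depend only on $S$ and $S'$ respectively. For centred functions $F$ and $G$ of the two sides, with variance one, put

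$$\bar F(s)=E(F\mid S=s)-E(F\mid S=0),\qquad\bar G(t)=E(G\mid S'=t)-E(G\mid S'=0).$$

Then $EFG=\mathrm{Cov}(\bar F(S),\bar G(S'))$.

We have $P(S=0)\ge e^{-2p}$. On $(0,\infty)$ the density of $S$ is $M(s)e^{-\pi(s)}$, which lies between $e^{-2p}M(s)$ and $M(s)$. Since $\bar F(0)=0$,

$$1\ge\mathrm{Var}\,\bar F(S)\ge P(S=0)\,E\bar F(S)^2.$$

It follows that

$$\int\bar F^2M\le e^{4p}\le2,\qquad\int|\bar F|M\le2p^{1/2},\tag{6.6}$$

and likewise for $\bar G$. Bound $|\bar F(S)\bar G(S')|$ by $\sum_{i,i'}|\bar F(s_i)\bar G(t_{i'})|$ and separate the terms with $i=i'$. The other terms have total mean at most $4p$, and $|E\bar F(S)\,E\bar G(S')|\le4p$. Thus

$$|EFG|\le\int|\bar F(s)\bar G(t)|\,d\mu+8p.\tag{6.7}$$

Consider first $s\le\tau$, and condition on the intervals contained in $(-\infty,0]$. The law of the left side for $S=s$ has a density $Z$ with respect to its law for $S=0$. This density is the product of $1+\varepsilon\cdot\text{mark}$ over the rings in $(-s,0]$ not covered by those intervals. Writing $E_0$ for expectation given $S=0$, we have $E_0Z=1$ and $E_0Z^2\le e^{\varepsilon^2s}\le e^\kappa$. Hence

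$$\bar F(s)^2=\big(E_0F(Z-1)\big)^2\le e^\kappa E_0F^2\le2e^\kappa.$$

Therefore $\int_0^\tau\bar F^2M\le2e^{-2\kappa}$. By (6.6) and the Cauchy–Schwarz inequality, the region $s\le\tau$ contributes at most $2e^{-\kappa}$ to (6.7). So does the region $t\le\tau$.

On the region $s,t>\tau$ we use Schur's argument for Hilbert's inequality ([9], Chapter IX). We have

$$2|\bar F(s)\bar G(t)|\le\bar F(s)^2(t/s)^{\kappa/2}+\bar G(t)^2(s/t)^{\kappa/2}.$$

For $\tau<s<R$, (3.3) gives $M(s+sy)/M(s)\le(1+y)^{-\kappa-1}$. Since $y^{1/2}\le(1+y)/2$, the conditional mean of $(t/s)^{\kappa/2}$ given $s$ is at most

$$\frac\kappa2\int_0^\infty\frac{y^{\kappa/2-1}}{(1+y)^{\kappa+1}}\,dy\le\frac\kappa2\,2^{2-\kappa}\int_0^\infty\frac{dy}{(1+y)^3}=\kappa2^{-\kappa}.$$

By symmetry and (6.6), this region contributes at most $2\kappa2^{-\kappa}$. Altogether

$$\rho^*(0)\le8e^{-3\kappa}+4e^{-\kappa}+2\kappa2^{-\kappa}\le4\kappa2^{-\kappa}.\qquad□$$

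The upper bounds use assumption B only through the next lemma.

LEMMA 6.1. *Under* B *there is $C_1=C_1(d,K,L)$ such that, for every interval $I$ and every cube $Q$ of side $h$ with edges parallel to the axes,*

$$E\sup_Q|f_I-Ef_I|^2\le C_1/|I|.$$

PROOF. For $e\subset\{1,\dots,d\}$, let $\partial_e$ differentiate once in each variable of $e$. On an interval of length $h$ we have $\sup|F|\le h^{-1}\int|F|+\int|F'|$. Applying this in each variable gives

$$\sup_Q|F|\le\sum_eh^{-d}\int_Q\big|h^{|e|}\partial_eF\big|.$$

Now $h^{|e|}\partial_ef_I(x)$ is the time average over $I$ of $h^{-d}(\partial_eK)((x-X_t)/h)$. By B, its variance is at most $2L\|\partial_eK\|_1^2/|I|$. Take $F=f_I-Ef_I$ and apply Minkowski's inequality. □

We also use the usual bias bound $\sup|Ef_I-f|\le Ch^2$, which follows from A and the symmetry of $K$.

PROOF OF PROPOSITION 4.1. Cover $\Delta$ by a family $J$ of at most $N=2^dT^{d/4}$ cubes of the grid of mesh $h=T^{-1/4}$. Let $\lambda=(2^{12}C_1/b)^{1/2}$ and

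$$\Gamma_i=\Big\{Q\in J:\ \sup_Q|f_{I_i}-Ef_{I_i}|>\lambda\Big\}.$$

Lemma 6.1 gives $P(Q\in\Gamma_i)\le2^{-12}$. The intervals $I_i$ are separated by gaps of length $b$, so by (4.1) Lemma 3.1 applies. The constant factor in $N$ only changes $C$, because $\theta\ge1$.

Outside an event of probability $Ce^{-c\theta}$, at every $x\in\Delta$ more than half of the $f_{I_i}(x)$ are within $\lambda$ of their common mean. So is their median. Since $\lambda$ is a constant multiple of $(q/T)^{1/2}$ and the bias is $O(T^{-1/2})$, the first assertion follows.

For the second, let $J$ be the whole grid. As $K$ has compact support, $\sum_Q\sup_{x\in Q}K_h(x-y)\le Ch^{-d}$ for all $y$. Hence $\sum_Q\sup_Q|f_{I_i}-Ef_{I_i}|\le2Ch^{-d}$, and

$$|\Gamma_i|\le2Ch^{-d}/\lambda\le C'T^{(d+2)/4}.$$

Apply Lemma 3.1 with this value of $N$. □

PROOF OF PROPOSITION 4.2. Since $D(T)=o(\ln T)$, we have $q=T^{o(1)}$. Take $\theta=\theta_a(T/(2q))-\ln L$. By (2.3), $\theta\sim\theta_a(T)$. Thus $\theta\to\infty$, $\theta=o(\ln T)$ and $(\ln T)/\theta\sim D(T)$.

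Because $c+d/8>d/4$, condition (4.1) holds throughout the class for small $\eta$ and large $T$. Because $(c+d/8)/2<c$ and $D(T)\to\infty$, we have $(q/T)^{1/2}=o(r_T(c))$. Proposition 4.1 gives the result. □

PROOF OF PROPOSITION 4.3. We apply Proposition 4.1 on $\mathbb R^d$ with $\eta=1$.

(i) Take $\theta=(\gamma/2)\ln T'$. The first part of (4.1) holds for large $T'$, uniformly over the class. The second holds if $q_0\ge C\gamma2^{(d+2)/\gamma}$. The exceptional probability is at most $C(T')^{-c\gamma/2}$, which is summable over the powers of two. The Borel–Cantelli lemma gives (4.2).

(ii) Take $\theta=\min\{\ln T,\ -\ln\alpha(T/(2q))\}$. Then $\theta\to\infty$, and the lower bound required of $q$ is $T^{o(1)}$. □

PROOF OF PROPOSITION 4.4. (i) Keep the sets $\Gamma_i$ defined for $\Delta$, and let $\Gamma_i^*$ be the independent versions given by (F2). By Markov's inequality, the probability that $\Gamma_i\ne\Gamma_i^*$ for at least $q/4$ indices is at most $4\beta(b)$.

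Outside that event, a cube belonging to at least $q/2$ of the $\Gamma_i$ belongs to at least $q/4$ of the $\Gamma_i^*$. The probability that some cube does so is at most $N2^q(2^{-12})^{q/4}=N4^{-q}\le2^d/T$. We conclude as in Proposition 4.1.

(ii) Sum the bound of Lemma 6.1 over the cubes covering $\Delta$ and add the squared bias. The result is $C(h^{-d}/T+h^4)$. □

We now construct the processes used in Section 5. Building $\rho$-mixing examples from independent components through (F3) is a classical device; see [4]. Suppose that for each $k\ge1$ we have signal parameters $(\varepsilon_k,\nu_k)$ with

$$\varepsilon_k\le4^{-k},\qquad\pi_k(0)\le1,\qquad\varepsilon_k^2\int_0^\infty\pi_k\le1.\tag{6.8}$$

Put $h_k=\varepsilon_k^{1/2}$. In $[2^{-k},2^{1-k}]^d$ place disjoint open cubes of side $h_k$, with centres $z_j$, $j\in J_k$. The index sets $J_k$ are disjoint, and

$$|J_k|=\lfloor2^{-k}/h_k\rfloor^d\ge4^{-kd}\varepsilon_k^{-d/2}.\tag{6.9}$$

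Given a family of bits $\omega=(\omega_j)$, let the $V_j$ be independent signals, with parameters $(\varepsilon_k,\nu_k,\omega_j)$ for $j\in J_k$.

Let $(W_t)$ be independent of the signals, with $d$ independent centred Gaussian coordinates, each of covariance $(1-|u|^{1/d})_+$. This is a covariance by Pólya's criterion. The process $W$ has continuous paths, and its values before time $0$ and after time $1$ are independent.

Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_d=\varphi^{\otimes d}$. Fix a $C^\infty$ function $\chi$ with compact support in $(-1/2,1/2)^d$ and $\partial_1\chi(0)=1$. Put $\lambda_k=2^{-k}\varphi(1)/\|\partial_1\chi\|_\infty$. Let $H_t:\mathbb R^d\to\mathbb R^d$ leave $x_2,\dots,x_d$ unchanged and replace $x_1$ by

$$\Phi^{-1}\Big(\Phi(x_1)+\sum_k\sum_{j\in J_k}\lambda_kh_kV_j(t)\,\chi\Big(\frac{x-z_j}{h_k}\Big)\Big).$$

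The terms of the series have disjoint supports and $\lambda_k\to0$, so the argument of $\Phi^{-1}$ is continuously differentiable in $x$. Its derivative in $x_1$ lies between $\varphi(x_1)/2$ and $3\varphi(x_1)/2$. Hence $H_t$ is a $C^1$ diffeomorphism which preserves each small cube and is the identity elsewhere. Its Jacobian is at most $3\varphi(0)/(2\varphi(1))<3$. We define the stationary process

$$X_t^\omega=H_t^{-1}(W_t).$$

We have $X_t^\omega=W_t$ unless both lie in $\Delta$. This gives the tail properties announced in Section 5.

LEMMA 6.2. *Assume* (6.8). *There are $L_1,c_1>0$, depending only on $d$, such that the following hold.*

(i) *Each $X^\omega$ is ergodic and belongs to $\mathscr P(L_1)$. For $v\ge1$ it satisfies $\rho(v)\le\sup_j\rho_{V_j}(v)$.*

(ii) *For $j\in J_k$, the value $f(z_j)$ depends on $\omega$ only through $\omega_j$. Its two possible values differ by more than $2c_12^{-k}\varepsilon_k$.*

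(iii) *Let $T_k\ge1$ satisfy $\varepsilon_k^{-d/2}\pi_k(2T_k)\ge8^{kd}$. For any estimators there is $\omega$ such that, for the process $X^\omega$, almost surely $\|\tilde f_{T_k}-f\|_\Delta>c_12^{-k}\varepsilon_k$ for all large $k$.*

PROOF. (i) By a change of variables, the density of $X_t^\omega$ given the signals is $\varphi_d+\sum_jV_j(t)\psi_j$, where

$$\psi_j(x)=\lambda_k(\partial_1\chi)\Big(\frac{x-z_j}{h_k}\Big)\varphi(x_2)\cdots\varphi(x_d),\qquad j\in J_k.$$

Thus

$$f=\varphi_d+\sum_jEV_j(0)\,\psi_j.\tag{6.10}$$

Since $|EV_j(0)|\le h_k^2$, the terms of level $k$ and their derivatives up to order two are bounded by $C2^{-k}$. Their supports are disjoint, so A holds.

For $0<u<1$, the density of $(W_0,W_u)$ is continuous and bounded by $(u^{1/d})^{-d/2}=u^{-1/2}$. Given the signals, the density of $(X_0^\omega,X_u^\omega)$ is therefore continuous and bounded by $9u^{-1/2}$. By dominated convergence $g_u$ is continuous, and $\|g_u\|_\infty\le Cu^{-1/2}$.

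For $u\ge1$, the variables $W_0$ and $W_u$ are independent, and so

$$g_u(x,y)=\sum_j\mathrm{Cov}(V_j(0),V_j(u))\,\psi_j(x)\psi_j(y).$$

This function is continuous. By Lemma 3.2(i) it is bounded by $C\sum_k4^{-k}(e^{-u/2}+\varepsilon_k^2\pi_k(u/2))$. In view of (6.8), B holds.

The bound on $\rho(v)$ is (F3), applied to $W$ and the $V_j$. For ergodicity, generate the marks from independent uniform variables attached to the rings. Then $X^\omega$ is a factor of the product of $W$ and countably many independently marked Poisson processes. Each of these is mixing in the sense of ergodic theory, and therefore so is $X^\omega$.

(ii) By (3.2) and (6.10), the two values differ by

$$\varepsilon_ke^{-\pi_k(0)}\psi_j(z_j)\ge\varepsilon_ke^{-1}\lambda_k\varphi(1)^{d-1}.$$

(iii) For a signal of level $k$, the probability that some interval contains $[-T_k,T_k]$ is

$$p_k=1-e^{-\pi_k(2T_k)}\ge\pi_k(2T_k)/2.$$

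Draw the bits independently, with $P(\omega_j=1)=p_k/(1+p_k)$ for $j\in J_k$. The two events

$$\{\omega_j=1\}\quad\text{and}\quad\{\omega_j=0\text{ and an interval of signal }j\text{ contains }[-T_k,T_k]\}$$

then have the same probability. Call $j\in J_k$ *ambiguous* if one of them occurs and clock $j$ rings in $[-T_k,0]$. This has probability

$$\frac{2p_k}{1+p_k}(1-e^{-T_k})\ge\frac{\pi_k(2T_k)}4.$$

On both events $\xi_j=1$ throughout $[-T_k,T_k]$. Given that $j$ is ambiguous, $\omega_j$ is therefore a fair bit independent of $(V_j(t),\ 0\le t\le T_k)$.

Now condition on $W$, on all the signals over $[0,T_k]$ and on the set $\mathcal J_k$ of ambiguous indices in $J_k$. This determines the data. By independence across indices, the bits $\omega_j$, $j\in\mathcal J_k$, remain independent and fair. Any rule therefore recovers $(\omega_j,\ j\in J_k)$ with probability at most

$$E2^{-|\mathcal J_k|}\le\exp\big(-|J_k|\pi_k(2T_k)/8\big)\le\exp(-2^{kd}/8),$$

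where we used (6.9).

By (ii), an estimator within $c_12^{-k}\varepsilon_k$ of $f$ at every $z_j$, $j\in J_k$, recovers these bits by rounding. By the Borel–Cantelli lemma, this happens only finitely often, almost surely under the joint law of $\omega$ and the process. Fubini's theorem provides a fixed $\omega$ with the same property. □

We use Lemma 6.2 as follows. Suppose that for every large $T$ we have signal parameters such that $\pi(0)\le1$, $\varepsilon^2\int\pi\le1$ and, as $T\to\infty$,

$$\varepsilon\to0,\qquad\varepsilon^{-d/2}\pi(2T)\to\infty,\qquad r_T/\varepsilon\to0.\tag{6.11}$$

Every sequence of times tending to infinity then has a subsequence $(T_k)$ along which (6.8) and the hypothesis of (iii) hold, with $r_{T_k}\le c_12^{-k}\varepsilon_k$. So $(r_T)$ is out of reach on any class containing the resulting processes $X^\omega$.

PROOF OF PROPOSITION 5.1. Choose $c'>\max(2c,0)$ and $\eta>0$ with $(1+\eta)c'<d/4$. Use (3.3) with

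$$R=4T,\qquad\kappa=\frac{(1+\eta)\theta_a(T)}{\ln2},\qquad\tau=R\,2^{-c'D(T)},\qquad\varepsilon^2=\frac\kappa\tau.$$

Here $\kappa\to\infty$. Both $\kappa$ and $D(T)$ are $o(\ln T)$, so $\varepsilon=T^{-1/2+o(1)}$ and Lemma 3.2(iii) applies for large $T$. Since $\kappa\ge\ln T/D(T)$,

$$\frac{r_T(c)^2}{\varepsilon^2}\le4D(T)\,2^{-(c'-2c)D(T)}\to0.$$

Bounding $M$ on $(2T,4T)$ from below by its left limit at $R$, we obtain

$$\pi(2T)\ge\tfrac12e^{-3\kappa}(\tau/R)^\kappa=T^{-(1+\eta)c'-o(1)}.$$

Hence $\varepsilon^{-d/2}\pi(2T)\ge T^{d/4-(1+\eta)c'-o(1)}\to\infty$, and (6.11) holds.

It remains to check the mixing rate. By (2.3), $\theta_a(8T)\sim\theta_a(T)$. For large $T$ it follows that

$$4\kappa2^{-\kappa}=4\kappa e^{-(1+\eta)\theta_a(T)}\le a(8T).$$

Apply (3.4) for $v<8T$ and Lemma 3.2(ii) for $v\ge8T$. Since $a$ is nonincreasing, $\rho_V(v)\le a(v)+e^{-v/4}$ for all $v>0$. This bound does not depend on $T$. By Lemma 6.2(i) and the boundedness of $e^{-v/4}/a(v)$, every $X^\omega$ belongs to $\mathscr P_\rho(a,L_0)$ for some $L_0(a,d)$. □

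PROOF OF PROPOSITION 5.2. Increasing $\delta_T$ strengthens the assertion, so we may assume $\delta_T\ge1/\ln T$. Take

$$\varepsilon=\delta_T^{1/2}T^{-2/(4+d)},\qquad p=\frac1{2T\varepsilon^2},$$

and let $\nu$ be the mass $p/R$ at the point $R=4T$. Then $\pi(t)=p(1-t/R)_+$. Thus $\pi(0)=p\to0$, $\varepsilon^2\int\pi=1$ and

$$\varepsilon^{-d/2}\pi(2T)=\tfrac14\delta_T^{-(4+d)/4}\to\infty.$$

Hence (6.11) holds with $r_T=\delta_TT^{-2/(4+d)}$. □

PROOF OF PROPOSITION 5.3. Keep only the level $k=1$ of the construction; parts (i) and (ii) of Lemma 6.2 are unaffected. Take $\nu=0$ and $\varepsilon^2=\ln T/(16T)$. By Lemma 3.2(ii), all the processes $X^\omega$ belong to $\mathscr P_\rho(a,L_0)$.

Let the bits be independent and fair. On $[0,T]$ a signal uses $T+1$ marks on average. Each mark contributes at most $\varepsilon^2$ to the Kullback divergence of its law for $\omega_j=1$ from its law for $\omega_j=0$. The divergence is thus at most $(\ln T)/8$.

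By (F4) and independence, an observer of $W$ and of all the signals over $[0,T]$ recovers every bit with probability at most

$$\big(1-\tfrac14T^{-1/8}\big)^{|J_1|}.$$

This tends to $0$, since $|J_1|=T^{d/4-o(1)}$. Lemma 6.2(ii) now gives (5.1) with $r_T=c_1\varepsilon/2$. □
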